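# Finding the Active Variables of Monotone, Analytic, and Polynomial Functions with Fewer Samples than Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function of $N$ variables depends on at most $s \le N/4$ of them, and these active variables are to be found from exact point evaluations. For strictly increasing functions, group testing does this with about $s\log(N/s)$ adaptive samples, an order that has been regarded as optimal. We show that it is not. For randomized adaptive schemes, the sample complexity has order $s\log(N)/\log(s\log N)$, both for strictly increasing and for real-analytic functions. In particular, it is proportional to $s$ when $N$ is polynomial in $s$. For strictly increasing functions, an explicit deterministic scheme, built on the proof of Arrow's impossibility theorem, attains the same bound up to an additive term of order $s\sqrt{\log(N/s)}$. It is therefore order-optimal when $\log(N)\ge\log^2(s)$. Finally, for monotone multilinear functions, $2s+1$ explicit nonadaptive samples suffice, and no deterministic nonadaptive scheme uses fewer.

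*Key words and phrases:* active variables, sample complexity, group testing, randomization, rational interpolation.

*AMS classification:* 65D15, 41A63, 68Q25.

## 1 Introduction

This note deals with the functions studied in [6, 14, 8], namely those of the form

$$F(x)=f(x_S),\qquad x\in[0,1]^N,\qquad S\subseteq[1:N],\quad |S|\le s. \tag{1}$$

Here $S$ is the set of active variables, i.e., those on which $F$ really depends. Both $S$ and $f$ are unknown, while the bound $s\ge1$ is known and $N\ge4s$. Our task is to recover $S$ from samples $y_i=F(x^{(i)})$, $i\in[1:m]$, which are exact real numbers unless stated otherwise.

In an adaptive scheme, each point and the final output are Borel functions of the earlier samples and, if the scheme is randomized, of a random seed. For a class $\mathcal X$ of functions, let $m_{\rm det}(s,N,\mathcal X)$ be the least $m$ such that a deterministic adaptive scheme with at most $m$ samples returns $S$ for every $F\in\mathcal X$ satisfying (1). Define $m_{\rm ran}(s,N,\mathcal X)$ likewise for randomized schemes that succeed with probability at least $2/3$ on each such $F$. We write $\rm Inc$ for the functions that increase strictly in each active variable, whatever the values of the other variables, and $\rm Ana$ for the functions that are real-analytic near the cube. Logarithms are in base 2, and $C$ and the implied constants are absolute.

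The known results for the class $\rm Inc$ rest on Foucart's observation [8] that

$$R\cap S\neq\emptyset\iff F(\mathbb 1_R)>F(0). \tag{2}$$

Each sample thus performs a group test. This yields $S$ from $O(s\log(N/s))$ adaptive samples or from $O(s^2\log N)$ nonadaptive ones, see [7, 8]. A logarithmic cost per variable also appears in factor screening [3], in the learning of juntas [4], and in the certification of monotone functions [9]. For linear functions one can do better: Prony's method needs only $2s$ samples, and randomized coin weighing needs $O(s\log(N)/\log(s))$ samples at vertices of the cube [5]. These methods exploit the known form of $f$.

Two questions arise. First, the adaptive bound is described in [8] as having optimal order because of the information-theoretic lower bound. That bound counts binary outcomes, whereas a sample is a real number. Can the additional information be used when $f$ is an arbitrary increasing function, and what is the true sample complexity? Second, can a nonadaptive count as small as Prony's hold for nonlinear functions with exponentially many parameters?

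Our answer to the first question involves the quantity

$$M(s,N):=\frac{s\log(N)}{\log(s\log N)}. \tag{3}$$

The upper bound of Section 2 and the lower bound of Section 4 show that

$$m_{\rm ran}(s,N,{\rm Inc})\asymp m_{\rm ran}(s,N,{\rm Ana})\asymp M(s,N). \tag{4}$$

So when $N$ is polynomial in $s$, a bounded number of samples per active variable is enough, with no quantitative assumption on $f$. In Section 3, we remove the randomness for increasing functions and obtain

$$M(s,N)/11\le m_{\rm det}(s,N,{\rm Inc})\le C\Big(M(s,N)+s\sqrt{\log(N/s)}\Big). \tag{5}$$

The two sides have the same order when $\log(N)\ge\log^2(s)$. We do not know whether the square-root term is needed for smaller $N$. In Section 5, we answer the second question affirmatively: $2ds+1$ explicit nonadaptive samples suffice for several classes of polynomials of degree at most $d$ in each variable. All our schemes use polynomially many arithmetic operations and comparisons.

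## 2 Nondegeneracy Assumption — Randomized Setting

We call a Borel function $F$ *nondegenerate* if, for each active variable $j$, redrawing the $j$th coordinate of a uniformly random point changes the value of $F$ almost surely. This holds if $F$ is strictly monotone in each active variable, even when the directions are unknown. It also holds for every $F\in{\rm Ana}$, because the change of value is a nonzero analytic function of $N+1$ variables, whose zero set has measure zero.

**Theorem 1.** There is a randomized adaptive scheme that takes at most $C\,M(s,N)$ samples and, for every nondegenerate $F$ satisfying (1), returns $S$ with probability at least $7/8$. Almost surely, it either returns $S$ or reports a failure. It uses the samples only to check which of them are equal.

We turn samples into fingerprints in Subsection 2.1. We then treat the case $s\le2\log N$ in Subsection 2.2 and the case $s>2\log N$ in Subsection 2.3.

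### 2.1 Fingerprints

Draw independent uniform levels $\xi_{j,\sigma}\in[0,1]$ for $j\in[1:N]$ and integers $\sigma\ge0$. To a vector $w$ of $N$ nonnegative integers, associate the sample

$$\varphi(w):=F(\xi_{1,w_1},\ldots,\xi_{N,w_N}).$$

**Lemma 2.** If $F$ is nondegenerate, then almost surely, for all $w$ and $w'$,

$$\varphi(w)=\varphi(w')\iff w_S=w'_S. \tag{6}$$

*Proof.* Suppose that $w_j\ne w'_j$ for some $j\in S$. For almost all values of the other variables, the law of $F$ under a uniform $j$th variable has no atom. Indeed, an atom of mass $p$ gives two equal values with probability at least $p^2$. Now condition on all levels except $\xi_{j,w_j}$. This fixes $\varphi(w')$ and leaves $\varphi(w)$ atomless, so the two differ almost surely. There are countably many pairs $(w,w')$, and the reverse implication is clear. $\square$

In particular, comparing $\varphi(\mathbb 1_R)$ with $\varphi(0)$ tells whether $R$ meets $S$. We refer to this as *testing* $R$, and call $R$ positive if it does meet $S$.

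### 2.2 Few active variables

**Proposition 3.** For an integer $k\ge2$, the set $S$ can be found from at most

$$2+3sk+2s\lceil\log(N)/\log(k)\rceil$$

adaptive samples. This holds almost surely for nondegenerate $F$. It also holds for every $F\in{\rm Inc}$ with the deterministic levels $\xi_{j,\sigma}=\sigma/k$, $\sigma\in[0:k]$.

*Proof.* We maintain disjoint positive sets, called *groups*, whose union contains $S$. We start with the single group $[1:N]$, unless it tests negative. When a group $G$ is created, we sample the $k$ distinct values $r_\sigma=\varphi(\sigma\mathbb 1_G)$, $\sigma\in[1:k]$.

As long as some group $G$ is not a singleton, we cut it into parts $G_1,\ldots,G_k$ of size at most $\lceil|G|/k\rceil$ and sample $\varphi(\sum_\sigma\sigma\mathbb 1_{G_\sigma})$. If the result equals some $r_\sigma$ and $G\setminus G_\sigma$ tests negative, we shrink $G$ to $G_\sigma$. The values $r_1,\ldots,r_k$ remain valid, since $G\cap S$ has not changed. In all other cases, at least two parts meet $S$. We then test all the parts and replace $G$ by the positive ones, as newly created groups.

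There are at most $s-1$ such splittings and at most $2s-1$ creations, each costing at most $k$ samples. Apart from these, an iteration costs at most two samples. Each active variable is involved in at most $\lceil\log(N)/\log(k)\rceil$ iterations. $\square$

The choice $k=\lceil\sqrt{\log N}\rceil$ gives $O(s\log(N)/\log\log N)$ samples, which is $O(M(s,N))$ when $s\le2\log N$.

### 2.3 Many active variables

We now intersect sets that produce the same sample. For linear measurements, such coincidences were exploited in [13]. The point here is that they require no linearity.

**Proposition 4.** If $s\ge4$ and $F$ is nondegenerate, then $O(s\log(N)/\log(s))$ adaptive samples yield $S$ with probability at least $7/8$, and almost surely never yield a wrong set.

*Proof.* Let $q=\lceil6\log(N)/\log(s)\rceil$. We perform one round for each $i=0,1,\ldots$ with $2^i\le\sqrt s$. In round $i$, put $k=s/2^i$ and draw $\lceil24k(q+i)\rceil$ independent sets $R$. Each of them contains each variable not yet declared active independently with probability $1/k$. Sample $\varphi(\mathbb 1_R)$ for all these sets. For each observed value other than $\varphi(0)$, intersect the sets that gave this value, and if the intersection is a singleton, declare its element active. The declaration is correct, since by (6) these sets have the same nonempty intersection with $S$.

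Suppose that at most $k$ active variables are undeclared at the start of round $i$, and let $j$ be one of them. A given set satisfies $R\cap S=\{j\}$ with probability at least

$$\frac1k\Big(1-\frac1k\Big)^{k-1}\ge\frac1{ek}.$$

The number of such sets therefore has mean at least $8(q+i)$. By Chernoff's bound, it is smaller than $q$ with probability at most $e^{-(q+i)}\le2^{-i-6}$. Given that there are at least $q$ such sets, the probability that some inactive variable lies in all of them is at most

$$Nk^{-q}\le Ns^{-q/2}\le N^{-2}\le2^{-i-6}.$$

Hence $j$ stays undeclared with probability at most $2^{-i-5}$. By Markov's inequality, more than $k/2$ active variables stay undeclared with probability at most $2^{-i-4}$.

Summing over $i$, we see that with probability at least $7/8$, fewer than $\sqrt s$ active variables are undeclared after the last round. We find these one at a time by bisection, and stop when the set of undeclared variables tests negative. If more than $\sqrt s$ of them turn up, we report a failure. The total number of samples is

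$$O\Big(\sum_i s2^{-i}(q+i)+\sqrt s\,\log N\Big)=O\big(s\log(N)/\log(s)\big).\qquad\square$$

When $s>2\log N$, we have $\log(s\log N)\le2\log(s)$, so this completes the proof of Theorem 1.

**Remark.** Under a slope condition, the scheme tolerates polynomially small errors. Assume that moving an active variable by $h$ always changes $F$ by at least $|h|$, and that each sample has an error of at most $\eta$. Regard two samples as equal when they differ by at most $2\eta$. By (6), the vectors $w$ used in an error-free run do not depend on the levels. If $w_S\neq w'_S$, the conditioning used for Lemma 2 shows that $|\varphi(w)-\varphi(w')|\le4\eta$ with probability at most $8\eta$. So a run of $m$ samples is affected by the errors with probability at most $4\eta m^2$.

## 3 Monotonicity Assumption — Deterministic Setting

The scheme of Proposition 4 has no worst-case guarantee. Against prescribed points, an increasing function may give many active variables the same fingerprint, and the chosen sets may rarely contain exactly one active variable. A different mechanism gives the following result.

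**Theorem 5.** There is an explicit deterministic adaptive scheme that finds the active variables of every $F\in{\rm Inc}$ satisfying (1) from at most $C\big(M(s,N)+s\sqrt{\log(N/s)}\big)$ samples.

In Subsection 3.1, we locate a box on whose vertices an increasing function has a lexicographic hierarchy of variables. In Subsection 3.2, we use this hierarchy to run many searches with a single sample.

### 3.1 Local dictators

**Proposition 6.** Let $h:[0,1]^t\to\mathbb R$ be strictly increasing in every variable. With at most $t(2+\lceil\log t\rceil)$ adaptive samples, one can find a renumbering of the variables and levels $\ell_g<u_g$ such that, for all $g\in[1:t]$,

$$h(\ell_1,\ldots,\ell_{g-1},u_g,\ell_{g+1},\ldots,\ell_t)\;>\;\tau_g:=h(\ell_1,\ldots,\ell_g,u_{g+1},\ldots,u_t). \tag{7}$$

*Proof.* We borrow the contraction of decisive coalitions from the proof of Arrow's theorem [1], with the variables in the role of voters.

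Suppose that some variables are frozen and that each of the other, free, variables is confined to an open interval. Initially, all variables are free and the intervals are $(0,1)$. Call a set $A$ of free variables *decisive* for two admissible points $(a,b)$ if

$$h(a)>h(b),\qquad a>b\ \text{ on }A,\qquad a<b\ \text{ on the other free variables}.$$

The set of all free variables is decisive for any pair with $a>b$ on that set. Given a decisive set $A$ with $|A|\ge2$, cut it into halves $A_1,A_2$ and sample $h$ at an admissible point $c$ with

$$c>a\ \text{ on }A_1,\qquad c<b\ \text{ on }A_2,\qquad a<c<b\ \text{ on the other free variables}.$$

One can take midpoints of the available intervals. If $h(c)>h(b)$, then $A_1$ is decisive for $(c,b)$. Otherwise $h(c)\le h(b)<h(a)$, and $A_2$ is decisive for $(a,c)$.

After at most $\lceil\log t\rceil$ such steps, a single variable is decisive for some pair $(a,b)$. Give it the next number $g$, set $\ell_g=b_g$ and $u_g=a_g$, and freeze it at $\ell_g$. Confine every remaining free variable $g'$ to $(a_{g'},b_{g'})$, and repeat the procedure.

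All later levels lie in these intervals. So the point on the left of (7) is coordinatewise at least $a$, and the point on the right is at most $b$. Inequality (7) follows from $h(a)>h(b)$. $\square$

### 3.2 Sampling scheme and recovery algorithm

**Proposition 7.** Let $k\ge4$ be an integer and $n=\lceil N/s\rceil$. For $F\in{\rm Inc}$, the set $S$ can be found deterministically from

$$O\big(s\log(k)+s\log(n)/\log(k)+k^2\log(n)\big)$$

adaptive samples.

*Proof.* Sets are tested by means of (2). As before, we maintain disjoint positive groups covering $S$, and we stop when all of them are singletons. To start, we cut $[1:N]$ into $s$ blocks of size at most $n$ and keep the positive ones. Put $t=2k^2$.

If fewer than $t$ groups are nonsingletons, we halve each of them, test the halves, and keep the positive ones. This costs at most $2t$ samples. It happens at most $\lceil\log n\rceil$ times, since it halves the largest group size.

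Otherwise, we start a *phase* with $t$ nonsingleton groups $G_1,\ldots,G_t$. We apply Proposition 6 to $h(v)=F(\sum_gv_g\mathbb 1_{G_g})$, sample $\tau_1,\ldots,\tau_t$, and fix the base point $x^0=\sum_g\ell_g\mathbb 1_{G_g}$. An index $g$ is *live* until its group is split into two positive groups or becomes a singleton. While $g$ is live, $G_g$ may shrink, but $G_g\cap S$ does not change. The phase repeats the following step as long as at least $k^2$ indices are live.

For each live $g$, choose $R_g\subset G_g$ of size $\lceil|G_g|/k\rceil$. Obtain $x$ from $x^0$ by raising the coordinates in each $R_g$ to $u_g$, and sample $F(x)$. Let $g^*$ be the least index with $F(x)>\tau_{g^*}$, and put $g^*=t+1$ if there is none. We have two facts.

(i) If $g^*\le t$, then $R_g$ is positive for some live $g\le g^*$. Otherwise, monotonicity would give $F(x)\le\tau_{g^*}$.

(ii) For each live $g<g^*$, the set $G_g\setminus R_g$ is positive. Otherwise, all active variables of $G_g$ would have been raised, and (7) would give $F(x)>\tau_g$.

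We now test the union $U$ of the sets $R_g$ over the live $g<g^*$, and distinguish three cases.

- *$U$ is positive.* Bisection on the indices finds a positive $R_g$ with $g<g^*$ in $\lceil\log t\rceil$ tests. By (ii), we can split $G_g$ into the two groups $R_g$ and $G_g\setminus R_g$.
- *$U$ is negative and $g^*\le t$.* By (i), the index $g^*$ is live and $R_{g^*}$ is positive. We test $G_{g^*}\setminus R_{g^*}$. If it is positive, we split the group. If not, we shrink the group to $R_{g^*}$.
- *$U$ is negative and $g^*=t+1$.* We remove $R_g$ from $G_g$ for every live $g$.

It remains to count the samples taken during the phases. Over the whole run, there are fewer than $s$ splittings, and at most $s$ groups become singletons. More than $k^2$ indices cease to be live in each phase, so there are at most $2s/k^2$ phases. Setting them up costs $O(s\log k)$ samples in total. So do the steps that produce a splitting or a singleton.

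Every other step costs at most three samples. To count these steps, let $G(j)$ be the group containing $j$ and consider

$$\Psi=\sum_{j\in S}\ln|G(j)|.$$

This quantity starts at no more than $s\ln(n)$, never increases, and stays nonnegative. A shrinking in the second case that does not give a singleton lowers $\Psi$ by at least $\ln(k/2)\ge\ln(k)/2$. In the third case, at least $k^2$ groups each lose a fraction at least $1/k$ of their elements, which lowers $\Psi$ by at least $k$. Hence there are at most $2s\ln(n)/\ln(k)$ such steps. $\square$

*Proof of Theorem 5.* If $s\le2\log N$, use Proposition 3. Otherwise, use Proposition 7 with

$$k=4\big\lfloor\min\{2^{\sqrt{\log n}},\,s^{1/4}\}\big\rfloor .$$

Since $k^2\le16\sqrt s$, the number of samples is $O\big(s\sqrt{\log n}+s\log(n)/\log(s)\big)$, and the last term is $O(M(s,N))$. $\square$

## 4 Monotonicity Assumption — Lower Bound

The next theorem concerns only polynomials in $\rm Inc$, so it supplies all the lower bounds in (4) and (5).

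**Theorem 8.** Suppose that a randomized adaptive scheme takes at most $m$ samples and returns $S$ with probability at least $2/3$ for every polynomial $F\in{\rm Inc}$, of any degree, satisfying (1). Then $m\ge M(s,N)/11$.

We construct functions whose values reveal little more than their order, in the spirit of the reductions to comparison-based algorithms in [12]. The difficulty is that a scheme may choose the resolution of its next point after seeing the earlier samples exactly. We therefore build the functions in $m$ layers, each one finer than the resolution the scheme uses on the previous layers.

We may assume that exactly $m\ge1$ samples are taken. The seed is denoted by $\omega$, and $S$ ranges over the nonempty sets of size at most $s$.

### 4.1 Two tools

Both lemmas below are proved in the appendix. The first adapts the random sequences with nearly indistinguishable subsequences that appear in [10].

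**Lemma 9.** Given $n,m\ge1$ and $\delta>0$, there exist a bounded random sequence of positive integers $Y_1<\cdots<Y_n$ and a randomized simulator with the following property. The simulator is told only how each requested index compares with the earlier ones. For any adaptive strategy requesting at most $m$ entries, the laws of the true answers and of the simulated answers are within total variation distance $\delta$.

The second lemma lets us pass to limits, although the scheme is merely measurable. Let $H(v)=\sum_{i=0}^mh_iv^i$, where the $h_i$ are independent of each other and of $\omega$, with a continuous density supported in $[1,2]$. Note that $H$ is strictly increasing on $[0,\infty)$.

Fix $S$. For a Borel function $F$ of $x_S$, write $\mathbb P_F$ for probabilities when the scheme is run on $H\circ F$. Let $D_l(F)$ be the event that, among the first $l$ points, any two that differ on $S$ have different values of $F$.

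**Lemma 10.** If Borel functions $F_\nu$ of $x_S$ converge pointwise to $F$, and if $E$ is an event determined by $\omega$ and the first $l$ samples, then

$$\liminf_{\nu\to\infty}\mathbb P_{F_\nu}(E)\ge\mathbb P_F\big(E\cap D_l(F)\big).$$

### 4.2 Construction of the hard functions

Write each coordinate in binary, using terminating expansions when possible, except that $1=0.111\ldots$. For a point $x$, form the string $\kappa_S(x)$ that lists the first digits of the $x_j$, $j\in S$, then their second digits, and so on. If $x_S\le x'_S$ coordinatewise, then $\kappa_S(x)\le\kappa_S(x')$ lexicographically.

Let $\gamma=1/(45m)$, and let $0=p_0<p_1<\cdots<p_m$ be integers to be chosen. The $l$th *block* of $\kappa_S(x)$ consists of the digits in places $p_{l-1}+1,\ldots,p_l$ of the active variables. Reading it in binary and adding one gives an integer $b_l(x)\in[1:n_l]$, where $n_l=2^{s(p_l-p_{l-1})}$.

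For each prefix $(b_1,\ldots,b_{l-1})$, take an independent copy $Y^{b_1,\ldots,b_{l-1}}$ of the sequence of Lemma 9, with $n=n_l$ and $\delta=\gamma/m^2$. Let $B_l$ bound its entries. Define the random step functions

$$F_S^{(l)}(x)=\sum_{i=1}^l\varepsilon_i\,Y^{b_1(x),\ldots,b_{i-1}(x)}_{b_i(x)},\qquad\varepsilon_1=1,\quad 0<\varepsilon_{i+1}\le\frac{\varepsilon_i}{2B_{i+1}}. \tag{8}$$

The conditions on the $\varepsilon_i$ make $F^{(l)}_S$ strictly increasing in $(b_1,\ldots,b_l)$ for the lexicographic order. So $F_S^{(l)}$ is nondecreasing in each variable, and it takes the same value at two points exactly when their active variables agree in the first $p_l$ digits. It has finitely many realizations, and the probabilities below are averaged over them.

We claim that the $p_l$ and $\varepsilon_l$ can be chosen so that, for all $S$ and all $l\in[1:m]$,

$$\mathbb P_{F_S^{(l)}}\big(D_l(F_S^{(l)})\big)\ge1-2(l-1)\gamma. \tag{9}$$

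For $l=1$, this holds with $p_1=1$. Assume that it holds for some $l<m$. Let $E_p$ be the event that, among the first $l+1$ points, any two that differ on $S$ already do so within the first $p$ digits. This event is determined by $\omega$ and the first $l$ samples, and it increases to the sure event as $p\to\infty$. Choose $p_{l+1}>p_l$ such that

$$\mathbb P_{F_S^{(l)}}(E_{p_{l+1}})\ge1-\gamma\qquad\text{for all }S.$$

This fixes the sequences of layer $l+1$, and we have $D_{l+1}(F_S^{(l+1)})=E_{p_{l+1}}$. As $\varepsilon_{l+1}\to0$, the function $F_S^{(l+1)}$ tends to $F_S^{(l)}$. Lemma 10 then gives (9) for $l+1$, provided $\varepsilon_{l+1}$ is small enough.

Next, every realization of $F_S^{(m)}$ is a pointwise limit of polynomials $F_\nu\in{\rm Inc}$ that are nonnegative on the cube and have active set $S$. Indeed,

$$F_S^{(m)}(x)=\max_a\ F_S^{(m)}(a)\prod_{j\in S}\mathbb 1_{\{x_j\ge a_j\}},$$

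where $a$ runs over the dyadic grid of mesh $2^{-p_m}$ in $[0,1)^S$. Replace the indicators by ever steeper continuous ramps equal to one on $[a_j,1]$. Approximate the result within $1/\nu$ by a Bernstein polynomial, which preserves nonnegativity and monotonicity, and add $\nu^{-1}\sum_{j\in S}x_j$.

Each $H\circ F_\nu$ is a polynomial in $\rm Inc$ with active set $S$, so the scheme errs on it with probability at most $1/3$. Apply Lemma 10 to the event that the output differs from $S$. Together with (9), this gives

$$\mathbb P_{F_S^{(m)}}(\text{the output is }S)\ge\tfrac23-2m\gamma\qquad\text{for all }S. \tag{10}$$

### 4.3 Counting

A run consults at most $m$ sequences in each layer. We may therefore prepare $m$ independent copies per layer and assign them to prefixes in order of first use. Replace these $m^2$ copies by simulators, one at a time. By Lemma 9, the law of the output changes by at most $\gamma$ in total variation. By (10), for every $S$, the simulated run returns $S$ with probability at least $2/3-3m\gamma=3/5$.

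The simulated run depends on $S$ only through the *pattern* of each new point. The pattern specifies, for each earlier point, the first block in which the two points differ and the direction of the difference, or else that all $m$ blocks agree.

The longest common prefix of the new block sequence with an earlier one is attained by one of its lexicographic neighbors. Given the earlier patterns, the new pattern is determined by this neighbor, together with the first differing block and the direction, if there are any. So there are at most $2m^2$ possible patterns at each step.

Now fix $\omega$, $H$, and the random choices of the simulators. As $S$ varies, at most $(2m^2)^m$ outputs can occur. Averaging over the sets of size $s$ gives $(2m^2)^m\ge\frac35\binom Ns$. Since $s\log(N/s)\ge2$, it follows that

$$m\log(2m^2)\ge s\log(N/s)-1\ge\tfrac12\,s\log(N/s). \tag{11}$$

We also claim that $m\ge s/5$. We may assume that $s\ge2$. Fix $S$ of size $s$. In the simulated run for $S$, say that $j\in S$ is *seen* if, for two of the points, the first digit at which their strings $\kappa_S$ differ belongs to $x_j$. The prefix tree of $m$ binary strings has at most $m-1$ branching nodes, so at most $m-1$ variables are seen. Hence some $j\in S$ is seen with probability at most $m/s$.

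When this $j$ is not seen, deleting its digits changes no pattern. The runs for $S$ and $S\setminus\{j\}$ with the same random choices then have the same output. But both runs are correct with probability at least $3/5+3/5-1=1/5$. This proves that $m/s\ge1/5$.

To conclude, we may assume that $m\le s\log N$, since otherwise $m\ge M(s,N)$. Then $\log(2m^2)\le3\log(s\log N)$, and (11) yields

$$M(s,N)\le s+\frac{s\log(N/s)}{\log(s\log N)}\le5m+6m.$$

This proves Theorem 8. $\square$

## 5 Bounded-Degree Assumption — Nonadaptive Setting

The polynomials used for Theorem 8 have very large degree. When the degree is bounded, the dependence on $N$ can be removed. Given $c\in[1/4,3/4]^N$, we sample along the rational curve

$$x_j(t)=c_j+\frac1{4(t-j)},\quad j\in[1:N],\qquad\text{at }t=0,-1,\ldots,-2ds. \tag{12}$$

All these points lie in $[0,1]^N$. Substitutions of this type are used in polynomial identity testing, see [11].

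**Theorem 11.** Let $F$ be a polynomial satisfying (1), of degree at most $d$ in each variable. The $2ds+1$ nonadaptive samples (12) with $c=(1/2,\ldots,1/2)$ determine $S$ in each of the following cases:

(a) $F$ is multilinear and, in each variable, is either nondecreasing on the whole cube or nonincreasing on the whole cube;

(b) $F$ is convex on $\mathbb R^N$;

(c) $F$ has nonnegative coefficients.

If $c$ is uniformly random, the samples determine $S$ almost surely without any of these assumptions. Recovery consists in solving a linear system and reducing a fraction. For $d=1$, no deterministic nonadaptive scheme with $2s$ samples succeeds for all functions in case (a) or in case (b).

The functions in case (a) have $2^s$ parameters and need not satisfy (2), as $x_1x_2\cdots x_s$ shows. Case (b) contains the linear functions and the sums of squares considered in [8], with any number of squares. Sparse interpolation [2] would use a number of samples proportional to the number of monomials, which can be $(d+1)^s$. As with Prony's method, we make no claim of numerical stability.

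*Proof.* The function $t\mapsto F(x(t))$ can be written as $P/Q$, where $Q(t)=\prod_{j\in S}(t-j)^d$ and $\deg P\le\deg Q\le ds$. Denoting the sampling parameters by $t_i$, find a nonzero pair of polynomials $(\widetilde P,\widetilde Q)$ of degree at most $ds$ such that

$$\widetilde P(t_i)=y_i\,\widetilde Q(t_i),\qquad i\in[1:2ds+1]. \tag{13}$$

Such a pair exists because $(P,Q)$ is one, and necessarily $\widetilde Q\ne0$. The polynomial $\widetilde PQ-P\widetilde Q$ has degree at most $2ds$ and has $2ds+1$ zeros, so $\widetilde P/\widetilde Q=P/Q$. We output the poles of this rational function, all of which belong to $S$.

Conversely, let $j\in S$. As a polynomial in $x_j$, the function $F$ has some degree $e\ge1$. Its leading coefficient $g$ is a nonzero polynomial in the other variables. These variables are regular at $t=j$, so

$$\lim_{t\to j}\,(t-j)^eF(x(t))=4^{-e}g(z),\qquad z=\Big(c_k+\frac1{4(j-k)}\Big)_{k\ne j}.$$

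Thus $j$ is a pole whenever $g(z)\ne0$. This holds almost surely for random $c$. For $c=(1/2,\ldots,1/2)$, the point $z$ lies in the open cube, and we consider the three cases in turn.

In case (a), the polynomial $g=\partial_jF$ is multilinear and does not change sign on the cube. Its value at $z$ is an average of its vertex values with positive weights, and the vertex values are not all zero. Hence $g(z)\ne0$.

In case (b), suppose that $g(z)=0$ and choose $z'$ with $g(z')\ne0$. Writing the $j$th variable first, convexity gives

$$F(\xi,z')\le\tfrac12F(2\xi,z)+\tfrac12F(0,2z'-z).$$

The right-hand side is $O(|\xi|^{e-1})$ as $|\xi|\to\infty$. The left-hand side is a convex polynomial of degree $e$ in $\xi$, so it grows like a positive multiple of $|\xi|^e$ in at least one direction. This is a contradiction.

In case (c), we plainly have $g(z)>0$.

Finally, given any $2s$ points, some nonconstant affine function $a_0+\sum_{j\le2s}a_jx_j$ vanishes at all of them. The functions $a_0+\sum_{j\le s}a_jx_j$ and $-\sum_{s<j\le2s}a_jx_j$ then have the same samples but different active sets. Both fall under case (a) and under case (b). $\square$

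**Appendix.** We prove here the two lemmas of Subsection 4.1. Distances between laws are in total variation.

*Proof of Lemma 9.* We first show by induction on $m$ that, for every $\theta>0$, there is a bounded, strictly increasing random sequence of $n$ positive integers with the following property: any two subsequences of the same length $k\le m$ have laws within distance $\theta$.

For $m=0$, take the sequence $1,\ldots,n$. Now let $(X_i)$ be such a sequence for $m-1$ and $\theta/2$, bounded by an integer $B$. Take an integer $K\ge4mn/\theta$. Given $X$, let $U_0,U_1,\ldots,U_n$ be independent, with $U_0$ uniform on $[1:K^{B+1}]$ and $U_i$ uniform on $[1:K^{X_i}]$. Put $Y_i=U_0+U_1+\cdots+U_i$.

For $i_1<\cdots<i_k$, compare the vectors

$$(Y_{i_1},\,Y_{i_2}-Y_{i_1},\,\ldots,\,Y_{i_k}-Y_{i_{k-1}})\qquad\text{and}\qquad(U_0,U_{i_2},\ldots,U_{i_k}).$$

Condition on $X$ and on the $U_i$ that do not appear in the second vector. Each entry of the first vector is then the corresponding entry of the second, shifted by at most a fraction $n/K$ of its range. So the two laws are within distance $mn/K\le\theta/4$. The second vector is obtained from $(X_{i_2},\ldots,X_{i_k})$ by a random rule that does not depend on the indices. Two choices of indices therefore give laws within distance $\theta/4+\theta/2+\theta/4=\theta$, which completes the induction.

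We now define the simulator. Let $\mu_k$ be the law of $(Y_1,\ldots,Y_k)$. On a repeated index, the simulator repeats its answer. Suppose that a new index has rank $a$ among the $k$ distinct indices requested so far. The simulator then draws the $a$th entry under $\mu_k$, conditionally on the other entries being its earlier answers. If this condition has probability zero, it answers $1$.

Each $(k-1)$-dimensional marginal of $\mu_k$ is within distance $\theta$ of $\mu_{k-1}$. So, for a fixed list of requests, induction shows that the simulated answers, sorted by index, have a law within distance $k\theta$ of $\mu_k$. The true answers have a law within distance $\theta$ of $\mu_k$.

In both experiments, the probability that a deterministic adaptive strategy receives given answers equals the probability of these answers for the fixed list of requests they trigger. After padding with repetitions, there are at most $n^m$ lists. The distance for an adaptive strategy is thus at most $(m+1)n^m\theta$, which is at most $\delta$ for small $\theta$. Randomized strategies are handled by conditioning on their random choices. $\square$

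*Proof of Lemma 10.* For a vector $v=(v_1,\ldots,v_k)$ with $k\le m$ distinct entries, the vector $(H(v_1),\ldots,H(v_k))$ has a density $\rho_v(y)$ that is continuous in $(v,y)$. To see this, complete $v$ to $m+1$ distinct nodes, change variables by the Vandermonde matrix, and integrate out the additional values.

Fix $\omega$. A vector $y\in\mathbb R^l$ of samples determines the first $l$ points, and hence the set $I$ of indices $i$ for which $x^{(i)}_S$ has not occurred before. Define a measure $\lambda$ on $\mathbb R^l$ one coordinate at a time: use Lebesgue measure if $i\in I$, and the point mass at the repeated sample otherwise. This measure does not depend on $F$.

Given the earlier samples, the conditional law of the coefficients of $H$ is their density restricted to the corresponding affine subspace and normalized. This is so whether or not the nodes were chosen adaptively. Multiplying the successive conditional densities shows that, on $D_l(F)$, the law of the samples has $\lambda$-density

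$$\rho_v(y_I),\qquad v=\big(F(x^{(i)})\big)_{i\in I}.$$

The same formula holds for $F_\nu$ on $D_l(F_\nu)$. Every $y\in D_l(F)$ belongs to $D_l(F_\nu)$ for large $\nu$, and the densities converge at $y$. Fatou's lemma, applied to the integral over $y$ and $\omega$, gives the result. $\square$
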